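\documentclass[pre,onecolumn,amsmath,amssymb,10pt]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathcal B}
\newcommand{\oa}{\mathsf a}
\newcommand{\ob}{\mathsf b}
\newcommand{\oz}{\mathsf z}
\newcommand{\oP}{\mathsf P}
\newcommand{\oL}{\mathsf L}
\newcommand{\oM}{\mathsf M}
\newcommand{\oO}{\mathsf O}
\newcommand{\av}[1]{[\![#1]\!]}

\begin{document}

\title{The loops of a directed polymer near the unbinding transition:\\ exact results from the half-space KPZ equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A directed polymer bound to a wall is a succession of loops, that is, of excursions away from the wall. We study their lengths for the continuum polymer in a white noise potential on the half-line, whose free energy solves the KPZ equation with wall parameter $A$. In the whole bound phase $w=-(A+\frac12)>0$ we prove an exact representation of the disorder averaged loop length distribution of the infinite polymer. The loop covering a given time has mean length exactly $2|\psi''(2w)|$, where $\psi$ is the digamma function. This length diverges as $1/(2w^3)$ at the unbinding transition. For small $w$, the mean number per unit length of loops longer than $t$ is of order $w\,t^{-2/3}$ for $1\leq t\leq c\,w^{-3}$, with an exponential cutoff beyond. In this sense bulk disorder changes the loop exponent from $3/2$ to $5/3$. For any wall parameter and Brownian end weights with negative drifts, we also obtain an exact linear relation between the probability of avoiding the wall and the mean free energy. The proofs use a duality between the walls $A$ and $-1-A$, which we derive from a Lax pair.
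\end{abstract}

\maketitle

\section{Introduction}

Without disorder, the unbinding of a directed polymer (DP) from an attractive wall is understood through its loops. The contacts with the wall form a renewal process. At the transition the loop length has density $\ell^{-3/2}$ in dimension $1+1$, and this loop exponent determines the other critical exponents \cite{PS,Fisher}. Kardar \cite{Kardar} found that a random potential in the bulk produces a different transition. The free energy then solves the Kardar-Parisi-Zhang (KPZ) equation \cite{KPZ} on a half-line, and the polymer is bound when the wall parameter satisfies $A<-1/2$. Its distance to the wall diverges as $w^{-2}$, where $w=-(A+\frac12)$. Since the wandering exponent is $2/3$, scaling arguments predict a longitudinal correlation length of order $w^{-3}$; see \cite{LF,HN} for the scaling theory of such transitions. With disorder the loops are no longer independent, and renewal theory does not apply.

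The transition in the fluctuations of the free energy is now well understood. It was proved for last passage percolation in \cite{BR}, and at positive temperature in \cite{BW,IMS}. Barraquand and Le Doussal \cite{BLD} solved the flat initial condition and took up the question of the polymer conformation. They found that the endpoint and the midpoint of a long bound polymer are distributed according to the Gibbs measure of a Brownian potential. For instance the mean endpoint position is $2\psi'(2w)$. The discrete version of their endpoint law was proved by Das and Zhu \cite{DZhu}, and Gu and Tao \cite{GT} proved the corresponding upper bound in the continuum. These results concern the transverse position at a single time.

Much less is known about the times at which the polymer touches the wall. Ginsburg \cite{Ginsburg} showed for general lattice models that long excursions are unlikely at a fixed point of the bound phase. For endpoints far from the wall, the competition between touching and avoiding paths was resolved in \cite{XZhang,DHT}. The scaling limit of the zero temperature model and of its geodesics was constructed in \cite{DZ}. To our knowledge, no exact formula for the loop lengths and no critical exponent for their distribution has been established in the presence of bulk disorder.

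In this paper we obtain both for the continuum polymer in the bound phase. Theorem \ref{thm:exact} represents the loop length distribution in terms of the droplet solution of the KPZ equation with the repulsive wall $-1-A$. It also computes the longitudinal correlation length, defined as the mean time since the last contact: it equals $|\psi''(2w)|$ for every $w>0$. Theorem \ref{thm:critical} gives matching upper and lower bounds, uniform as $w\to0$, which identify the loop exponent $5/3$. It also covers the last, open, loop of a polymer with a free end, which is the geometry of \cite{BLD}. These bounds are sharp up to constant factors. We do not prove that the rescaled loop length converges in distribution.

The main tool, Theorem \ref{thm:duality}, turns the event that a polymer avoids the wall into an event about the endpoint of another polymer. It combines several known ideas. Without noise it is Siegmund's duality between absorbed and reflected diffusions \cite{Siegmund}. With noise one has to reverse the time of the environment, as in the Burke property of solvable polymers \cite{OY,Sepp} and in the time reversal of the stochastic Burgers equation \cite{GPS,DGR}. The closest precedents for the way we use it are the dualities of full-space last passage percolation in \cite{BCS,Pimentel}. An identity between Robin and Dirichlet partition functions was proved by Parekh \cite{Parekh}. The exponential weight that appears away from stationarity is a half-space form of the identity of Rains \cite{Rains} and of Emrah, Janjigian and Sepp\"al\"ainen \cite{EJS}. Our proof of the duality works directly in the continuum, as does the proof by Gu and Quastel \cite{GQ} that Brownian motion is invariant on the full line, but the mechanism is different.

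Section \ref{sec:model} defines the model and Section \ref{sec:loops} states the results on loops. Section \ref{sec:duality} presents the duality, which is proved in Appendix \ref{app:duality}. In Section \ref{sec:finite} we relate the contact probability to the free energy and deduce the mean loop length. Section \ref{sec:universality} discusses what should be universal. Appendix \ref{app:green} collects properties of the partition functions, and Appendix \ref{app:critical} contains the estimates near the transition.

\section{Half-space KPZ equation and the pinned polymer}
\label{sec:model}

We use the units of \cite{BLD}. The KPZ height is $\log Z$, where $Z$ solves the stochastic heat equation (SHE)
\begin{equation}\label{eq:SHE}
\partial_tZ=\partial_x^2Z+\sqrt2\,Z\xi\quad(x\geq0),\qquad \partial_xZ=AZ\ \text{ at }x=0,
\end{equation}
and $\xi$ is a space-time white noise. We write $Z_A(x,t|y,s)$ for its Green's function, and $Z_\infty(x,t|y,s)$ for the Green's function with Dirichlet boundary condition and the same noise. We abbreviate
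\[
G_A(x,y)=Z_A(x,t|y,0),\qquad u=A+\tfrac12 .
\]
Space integrals without limits are over $[0,\infty)$. The letters $\BB,\BB_1$ denote independent standard Brownian motions, independent of $\xi$, and $c,C$ denote positive absolute constants.

Let $f,g\geq0$ be independent of $\xi$. The polymer on $[0,t]$ with end weights $g$ and $f$ is the random measure on paths $x(\cdot)$ whose marginals at times $0=t_0<\dots<t_k=t$ are
\[
\frac1{N_t}\,f(x_k)\prod_{i=1}^kZ_A(x_i,t_i|x_{i-1},t_{i-1})\,g(x_0),\qquad N_t=\iint f(x)G_A(x,y)g(y)\,dx\,dy .
\]
Thermal averages and cumulants are denoted $\langle\cdot\rangle$ and $\langle\cdot\rangle_c$, and $\EE$ is the average over the noise and the end weights. The paths are continuous, and the thermal probability of no contact with the wall is (see Appendix \ref{app:green})
\begin{equation}\label{eq:q}
q=\frac1{N_t}\iint f(x)G_\infty(x,y)g(y)\,dx\,dy .
\end{equation}

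Now let $w=-u>0$. For $\sigma\in\{0,1\}$ take the end weights
\begin{equation}\label{eq:weights}
g=e^{h},\qquad f=e^{\sigma h_1},\qquad h(x)=\BB(x)-wx,\qquad h_1(x)=\BB_1(x)-wx .
\end{equation}
The law of $e^h$ is invariant under \eqref{eq:SHE} up to a random factor \cite{BC}. Hence the disorder averaged path measures are consistent when the time window is enlarged on a side that carries a Brownian weight. For $\sigma=1$ they define a stationary law $\PP_1$ on paths indexed by $\RR$, which we call the \emph{pinned polymer}. For $\sigma=0$ they define a law $\PP_0$ on paths indexed by $(-\infty,0]$, with a free end at time $0$.

These are the long polymers considered in \cite{BLD}. We check in Appendix \ref{app:long} that, as $T\to\infty$, the averaged law of the polymer attached to the wall at times $\pm T$ converges to $\PP_1$. If it is attached at time $-T$ and free at time $0$, it converges to $\PP_0$.

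\section{Loop length distribution}
\label{sec:loops}

A \emph{loop} is a connected component of $\{s:x(s)>0\}$. Let
\[
\tau=\inf\{s\geq0:x(-s)=0\}
\]
be the time since the last contact. Under $\PP_0$ it is the length of the dangling end. Under $\PP_1$, let $m(t)$ be the mean number of loops longer than $t$ that start in $[0,1]$. We will see that $\tau$ is finite almost surely, so that stationarity gives
\begin{equation}\label{eq:campbell}
\PP_1(\tau\leq t)=\int_0^tm(s)\,ds .
\end{equation}
Thus the law of $\tau$ determines the distribution of the loop lengths.

\subsection{Exact formulas}

\begin{theorem}\label{thm:exact}
Let $w=-(A+\frac12)>0$ and $t>0$.

(i) Let $\sigma\in\{0,1\}$. Given $h,h_1$ as in \eqref{eq:weights} and an independent droplet solution with wall parameter $-1-A$, let $X$ and $Y_t$ be independent points of $[0,\infty)$ with densities proportional to
\begin{equation}\label{eq:XY}
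e^{h(x)+\sigma h_1(x)}\qquad\text{and}\qquad Z_{-1-A}(y,t|0,0)\,e^{-h(y)} .
\end{equation}
Then $\PP_\sigma(\tau\leq t)=\PP(X<Y_t)$.

(ii) For the pinned polymer,
\begin{equation}\label{eq:mean}
\EE_1[\tau]=|\psi''(2w)|=\sum_{k\geq0}\frac2{(k+2w)^3}.
\end{equation}
The loop covering a given time therefore has mean length $2|\psi''(2w)|$.

(iii) For the pinned polymer,
\begin{equation}\label{eq:sumrule}
\EE\big\langle(x(t)-x(0))^2\big\rangle_c=2\,\EE_1[\min(\tau,t)] .
\end{equation}
\end{theorem}

The variable $X$ is the endpoint ($\sigma=0$) or the midpoint ($\sigma=1$) of \cite{BLD}. As $w\to0$, the right side of \eqref{eq:mean} is equivalent to $1/(4w^3)$. This gives the longitudinal exponent $3$ together with its amplitude. As $w\to\infty$ it is equivalent to $1/(4w^2)$, in agreement with the value $1/(4A^2)$ without disorder.

In full space, the statistical tilt symmetry fixes the averaged thermal variance of a free endpoint to be $2t$. As noted in \cite{BLD}, a wall breaks this symmetry. The sum rule \eqref{eq:sumrule} shows what replaces it for the pinned polymer: the variance grows at the full-space rate until the first contact.

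\subsection{Near the transition}

\begin{theorem}\label{thm:critical}
There are absolute constants $c,C>0$ such that for all $0<w\leq1$ and $\sigma\in\{0,1\}$,
\begin{align}
c\,w\,t^{1/3}\leq\PP_\sigma(\tau\leq t)&\leq C\,w\,t^{1/3} &&\text{for }1\leq t\leq w^{-3},\label{eq:onethird}\\
\PP_\sigma(\tau>t)&\leq Ce^{-cw^3t} &&\text{for }t\geq0,\label{eq:cutoff}\\
c\,w\,t^{-2/3}\leq m(t)&\leq C\,w\,t^{-2/3} &&\text{for }1\leq t\leq c\,w^{-3}.\label{eq:loops}
\end{align}
\end{theorem}

By \eqref{eq:loops}, the ratio $m(t)/m(1)$ is of order $t^{-2/3}$ up to the correlation length, uniformly in $w$. This is the integrated form of a loop density $\ell^{-5/3}$. One can also read \eqref{eq:onethird} as a box counting statement. Cut a stretch of length $w^{-3}$ of the pinned polymer into $k$ equal blocks of length at least one. The mean number of blocks that contain a contact is then of order $k^{2/3}$.

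\section{An identity in distribution}
\label{sec:duality}

In this Section $A$ and $v$ are arbitrary real numbers, and $h(x)=\BB(x)+vx$. We consider two solutions of the SHE, with opposite values of $u$ and opposite initial heights:
\[
Z(x,t)=\int G_A(x,y)e^{h(y)}dy,\qquad \tilde Z(y,t)=\int G_{-1-A}(y,z)e^{-h(z)}dz .
\]
We attach to them the thermal probabilities
\[
Q(x,y)=\frac{1}{Z(x,t)}\int_y^\infty G_\infty(x,z)e^{h(z)}dz,\qquad
\tilde Q(x,y)=\frac1{\tilde Z(y,t)}\int_0^xG_{-1-A}(y,z)e^{-h(z)}dz .
\]
The first is the probability that the polymer ending at $(x,t)$ avoids the wall and starts beyond $y$. The second is the probability that the dual polymer ending at $(y,t)$ starts in $[0,x]$. It involves no condition on the rest of the path. Set
\begin{equation}\label{eq:lambda}
n=u-v,\qquad \lambda=\frac{u^3-v^3}3-\frac{u-v}{12}.
\end{equation}

\begin{theorem}\label{thm:duality}
For all $A,v\in\RR$, all $t>0$ and every measurable functional $\Phi\geq0$,
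\begin{equation}\label{eq:duality}
\EE\Big[Z(0,t)^n\,\Phi\Big(\frac{Z(\cdot,t)}{Z(0,t)},\,Z(0,t)e^{-h},\,Q\Big)\Big]
=e^{\lambda t}\,\EE\Big[\Phi\big(e^h,\,\tilde Z(\cdot,t),\,\tilde Q\big)\Big].
\end{equation}
\end{theorem}

The map $A\to-1-A$ exchanges the bound and unbound phases and fixes the critical point. The proof is in Appendix \ref{app:duality}. It does not go through the moments of $Z$, which grow too fast to be used to identify its law.

We will use two special cases. If $\Phi$ depends only on its first argument, then
\begin{equation}\label{eq:eigen}
\EE\big[Z(0,t)^n\,\Phi\big(Z(\cdot,t)/Z(0,t)\big)\big]=e^{\lambda t}\,\EE\big[\Phi(e^h)\big].
\end{equation}
Next, the second argument of $\Phi$ on the left of \eqref{eq:duality} takes the value $Z(0,t)$ at the origin. So the weight can be moved to the other side:
\begin{equation}\label{eq:moved}
\EE\big[\Phi\big(Z(\cdot,t)/Z(0,t),Q\big)\big]=\EE\big[R\,\Phi(e^h,\tilde Q)\big],\qquad R=e^{\lambda t}\tilde Z(0,t)^{-n},\qquad \EE R=1 .
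\end{equation}
Let $f$ be an independent end weight with $0<\int fe^h<\infty$ almost surely, and let $g=e^h$. By \eqref{eq:moved}, $N_t$ is finite almost surely. Since $q$ is the thermal average of $Q(x(t),0)$,
\begin{equation}\label{eq:Pi}
\Pi(t):=\EE[q]=\EE\Big[R\int p(x)\,\tilde Q(x,0)\,dx\Big],\qquad p=\frac{fe^h}{\int fe^h}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:exact}(i)]
Take $v=u=-w$, so that $R=1$, and $f=e^{\sigma h_1}$. Then $\Pi(t)=\PP_\sigma(\tau>t)$ and $p$ is the density of $X$. Since $G_{-1-A}(0,\cdot)$ has the law of $G_{-1-A}(\cdot,0)$, we may take $\tilde Q(\cdot,0)$ to be the conditional distribution function of $Y_t$. So \eqref{eq:Pi} is the claim.
\end{proof}

\section{Contact probability at finite time}
\label{sec:finite}

\subsection{Relation with the free energy}

\begin{theorem}\label{thm:finite}
Let $A\in\RR$ and $\sigma\in\{0,1\}$. Consider the polymer on $[0,t]$ with end weights $g(y)=e^{\BB(y)-by}$ and $f(x)=e^{\sigma\BB_1(x)-b_1x}$, where $b+b_1>0$. Let $\Pi(t)$ be its averaged probability of avoiding the wall, and let $\rho(t)$ be the averaged density of $x(t)$ at $x=0$. Then
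\begin{equation}\label{eq:first}
(u+b)\,\Pi(t)=u-b_1+\rho(t).
\end{equation}
If $\sigma=1$ and $b,b_1>0$, then moreover
\begin{equation}\label{eq:second}
\EE\log N_t=-\psi(b+b_1)+\Big(u^2-\frac1{12}\Big)t-(u+b)(u+b_1)\int_0^t\Pi(s)\,ds .
\end{equation}
\end{theorem}

For a free end ($\sigma=b_1=0$), $\rho(t)$ is the mean of $-\partial_y\log\int_y^\infty Z(x,t)dx$ at $y=0$. This integral is the shifted partition function for which a Fredholm determinant formula was derived in \cite{BLD}.

Here and below we use Dufresne's identity \cite{Dufresne}. If $\gamma_\alpha$ denotes a Gamma variable of parameter $\alpha$, then
\begin{equation}\label{eq:dufresne}
\int e^{\sqrt\kappa\,\BB(x)-\mu x}dx\overset{(d)}=\frac2{\kappa\,\gamma_{2\mu/\kappa}}\qquad(\kappa,\mu>0).
\end{equation}

\begin{proof}[Proof of \eqref{eq:first}]
Put $v=-b$, $\kappa=1+\sigma$ and $S=\log(fe^h)$. By \eqref{eq:moved}, the averaged density of $x(t)$ is $\phi(x)=\EE[R\,p(x)]$. Use the Cameron--Martin formula to remove the factor $e^{S(x)}$ from $p(x)$:
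\[
\phi(x)=e^{(\kappa/2-b-b_1)x+\lambda t}\;\EE\left[\frac{\big(\int G_{-1-A}(0,y)e^{-h(y)-\min(x,y)}dy\big)^{-n}}{\int e^{S(y)+\kappa\min(x,y)}dy}\right].
\]
The bracket is $C^1$ in $x$, and its logarithmic derivative is bounded by $|n|+\kappa$. As $\int\phi=1$, it follows that $\phi$ is finite everywhere and may be differentiated under the expectation. Undoing the change of measure gives
\[
\phi'(x)=\EE\Big[R\,p(x)\Big(\frac\kappa2-b-b_1-\kappa\int_x^\infty p+n\big(1-\tilde Q(x,0)\big)\Big)\Big].
\]
Both $\phi$ and $\phi'$ are integrable, so $\phi$ vanishes at infinity. Integrate over $x$, using $\int p(x)\int_x^\infty p=\frac12$ and \eqref{eq:Pi}. This gives $-\rho(t)=-b-b_1+n(1-\Pi(t))$, where $n=u+b$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:second}]
Let $A_0=-b-\frac12$ be the wall for which $g$ is stationary. Let $\mathcal N(s)$ be the partition function on $[0,t]$ with wall $A_0$ before time $s$ and wall $A$ afterwards, so that $\mathcal N(0)=N_t$. Set
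\[
g_r(x)=\int Z_{A_0}(x,r|y,0)g(y)dy,\qquad f_r(y)=\int f(x)Z_A(x,t|y,r)dx .
\]
By \eqref{eq:duhamel}, $\mathcal N(s)=\mathcal N(0)+(u+b)\int_0^sf_r(0)g_r(0)dr$. Therefore
\begin{equation}\label{eq:interp}
\log\mathcal N(t)-\log N_t=(u+b)\int_0^t\frac{f_r(0)g_r(0)}{\int f_rg_r}\,dr .
\end{equation}
The function $g_r/g_r(0)$ has the law of $g$ and is independent of $f_r$. So the integrand is distributed as the density at the wall of the initial point of a polymer of length $t-r$. By \eqref{eq:first} with the two ends exchanged, its mean is $b-u+(u+b_1)\Pi(t-r)$.

It remains to average $\log\mathcal N(t)=\log g_t(0)+\log\int fg_t/g_t(0)$. The first term has mean $(b^2-\frac1{12})t$ by \cite[Theorem 1.4]{GT}. The second has mean $-\psi(b+b_1)$ by \eqref{eq:dufresne}. Taking the expectation of \eqref{eq:interp} yields \eqref{eq:second}.
\end{proof}

\subsection{Mean loop length}

For the pinned polymer $b=b_1=w=-u$, and the coefficient of $\Pi$ in \eqref{eq:second} has a double zero. We recover $\Pi$ by differentiating in $b$ and $b_1$.

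\begin{proof}[Proof of Theorem \ref{thm:exact}(ii) and (iii)]
Let $F(b,b_1)=\EE\log N_t$ with $u=-w$. For $b>w$, \eqref{eq:second} gives
\[
F(b,b)-F(b,w)-F(w,b)+F(w,w)=-\psi(2b)+2\psi(b+w)-\psi(2w)-(b-w)^2\int_0^t\Pi_{b,b}(s)\,ds,
\]
where the subscripts are the two drift parameters. We have $\partial_b\partial_{b_1}\log N_t=\langle x(0)x(t)\rangle_c$, so the left side is the integral of $\EE\langle x(0)x(t)\rangle_c$ over $[w,b]^2$.

This covariance is bounded by $\langle x(0)^2+x(t)^2\rangle$, which is largest at the corner $(w,w)$ by Lemma \ref{lem:crossing}(b). At that corner the averaged law of each endpoint is that of $X$, which has all moments by Lemma \ref{lem:brownian}(c). We may therefore divide by $(b-w)^2$ and let $b\downarrow w$, by dominated convergence. For the pinned polymer we obtain
\begin{equation}\label{eq:cov}
\int_0^t\PP_1(\tau>s)\,ds=\mathcal C(0)-\mathcal C(t),\qquad \mathcal C(t)=\EE\langle x(0)x(t)\rangle_c,\qquad \mathcal C(0)=-\psi''(2w).
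\end{equation}
This is \eqref{eq:sumrule}. Since $|\mathcal C(t)|\leq\mathcal C(0)$, it also shows that $\PP_1(\tau>t)\to0$.

To get \eqref{eq:mean} we show that $\mathcal C(t)\to0$. Let $\pi$ be the thermal law of $(x(0),x(t))$, and $\pi'$ the product of its marginals. By Lemma \ref{lem:crossing}(a),
\begin{equation}\label{eq:product}
\pi\geq(1-q)\,\pi_0\otimes\pi_1,
\end{equation}
where $\pi_0,\pi_1$ are the probability measures with densities proportional to $G_A(0,y)g(y)$ and $f(x)G_A(x,0)$. Hence $\pi$ and $\pi'$ both dominate $(1-q)^2\pi_0\otimes\pi_1$, and $|\pi-\pi'|$ has mass at most $4q$. By the Cauchy--Schwarz inequality,
\[
\mathcal C(t)^2\leq8\,\EE[X^4]\,\PP_1(\tau>t)\longrightarrow0 .
\]
Finally, by stationarity, the time until the next contact has the same law as $\tau$.
\end{proof}

\section{Universality}
\label{sec:universality}

Theorem \ref{thm:critical} implies that the laws of $w^3\tau$ are tight in $(0,\infty)$ as $w\to0$. Every limit point has a distribution function of order $s^{1/3}$ at small $s$, and a tail that is at most exponential.

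The rest of this Section is conjectural. Suppose that the droplet solution converges in the critical window to the half-space Airy process $\mathcal A_a$, as proposed in \cite{BLD}. Theorem \ref{thm:exact}(i) then suggests that, for $t\to\infty$ with $a=wt^{1/3}$ fixed,
\[
\PP_\sigma(\tau\leq t)\to\PP\Big(\underset{x\geq0}{\rm argmax}\,[\hat h(x)+\sigma\hat h_1(x)]<\underset{y\geq0}{\rm argmax}\,[\mathcal A_a(y)-y^2-\hat h(y)]\Big),
\]
where $\hat h$ and $\hat h_1$ are independent copies of $\sqrt2\,\BB(x)-2ax$. We expect this scaling function and the exponent $5/3$ to be common to half-space models in the KPZ class. In particular, when a geodesic of the half-space directed landscape \cite{DZ} touches the boundary at an interior time, its contact set should have Hausdorff dimension $2/3$.

\section{Conclusion}

For the continuum polymer in the bound phase we have represented the loop length distribution, computed the longitudinal correlation length exactly, and determined the loop exponent. The transverse and longitudinal sizes of the pinned polymer are two successive derivatives of the digamma function: the mean distance to the wall is $\psi'(2w)$ \cite{BLD}, and the mean time since the last contact is $|\psi''(2w)|$. The duality describes one loop at a time. The correlations between different loops, and the amplitude in \eqref{eq:loops}, remain to be found.

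\appendix

\section{Partition functions: details}
\label{app:green}

\subsection{Basic properties}

We use the following facts from \cite[Sec.~2]{GT} and \cite[Lemma 2.3]{DHT}, where the time variable is twice ours. The Green's functions are continuous, satisfy the Chapman--Kolmogorov equation, and are independent over disjoint time intervals. They are positive for finite $A$, and $0\leq Z_\infty\leq Z_{A'}\leq Z_A$ for $A\leq A'$. The Gaussian moment bound \cite[Corollary 2.6]{GT} shows that a solution with bounded, compactly supported initial data satisfies
\begin{equation}\label{eq:moments}
\sup_{s\leq t,\ x\geq0}e^{Kx}\,\EE|Z(x,s)|^r<\infty\qquad\text{for all }K\geq0,\ r\geq1 .
\end{equation}
Reversing time in the chaos expansions shows that the family $(G_A)_{A\leq\infty}$ has the same law as the family of transposed kernels.

We also need Duhamel's formula for a change of wall. For $x,y>0$,
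\begin{equation}\label{eq:duhamel}
Z_{A_0}(x,s|y,0)-Z_A(x,s|y,0)=(A-A_0)\int_0^sZ_A(x,s|0,r)\,Z_{A_0}(0,r|y,0)\,dr .
\end{equation}
To check it, multiply both sides by $\exp(\int\varphi\xi-\frac12\int\varphi^2)$, with $\varphi$ smooth and compactly supported, and take expectations. One obtains the same formula for the deterministic heat equation with potential $\sqrt2\varphi$, where it follows from Green's identity. These exponentials span a dense subspace of $L^2$.

\subsection{Paths}

Fix two endpoints. Let $\mu_A$ be the unnormalized measure on paths, indexed by rational times, whose marginals are the products of the $Z_A$. Its expectation is the same measure without noise, which is carried by restrictions of continuous paths. So the same is true of $\mu_A$, almost surely.

Moreover $\mu_\infty\leq\mu_A$, and $\EE\mu_\infty$ is the restriction of $\EE\mu_A$ to the set $E$ of paths without contact. The nonnegative variables $\mu_\infty(E^c)$ and $(\mu_A-\mu_\infty)(E)$ thus have mean zero. Hence $\mu_A(E)$ is the total mass of $\mu_\infty$, which gives \eqref{eq:q}.

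\subsection{Crossing inequalities}

Inequalities of the following kind are standard for planar polymers; see \cite{GT,DHT} for their use in half-space.

\begin{lemma}\label{lem:crossing}
(a) Almost surely, for all $x,y\geq0$,
\[
G_A(x,y)-G_\infty(x,y)\leq\frac{G_A(x,0)\,G_A(0,y)}{G_A(0,0)}\leq G_A(x,y).
\]
(b) Multiplying either end weight by $e^{\epsilon x}$, $\epsilon>0$, stochastically increases both endpoints and does not decrease $q$. Also, $q$ is nondecreasing in $A$. The other end weight may be a Dirac mass.
\end{lemma}

\begin{proof}
For real $x,y$ let $K(x,y)=G_A(|x|,|y|)+{\rm sgn}(xy)\,G_\infty(|x|,|y|)$. Then
\begin{equation}\label{eq:TP}
K(x,y)K(x',y')\geq K(x,y')K(x',y)\qquad\text{for }x\leq x',\ y\leq y'.
\end{equation}
Indeed, for the half-space log-gamma polymer, the analogue of $K/2$ is the partition function of paths on the whole lattice, in the reflected environment with the boundary weights halved. There \eqref{eq:TP} follows by exchanging the tails of two paths that have to cross. The discrete Robin and Dirichlet partition functions converge jointly to $G_A$ and $G_\infty$ \cite[Theorem 2.1]{DHT}, so \eqref{eq:TP} passes to the limit. It holds at all points by continuity.

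The two inequalities in (a) are \eqref{eq:TP} for the points $-x\leq0$, $0\leq y$ and for the points $0\leq x$, $0\leq y$.

For positive arguments, \eqref{eq:TP} says that one endpoint is stochastically increasing in the other. This gives the first claim of (b). Next apply \eqref{eq:TP} to the points $-x\leq x'$ and $0\leq y\leq y'$, with $x,x'\geq0$, and integrate against $f(x)f(x')$. The result says that
\[
y\mapsto\frac{\int f(x)G_\infty(x,y)dx}{\int f(x)G_A(x,y)dx}
\]
is nondecreasing. Since $q$ is the thermal average of this function at $x(0)$, tilting $g$ does not decrease $q$. The same argument applies to $f$. Monotonicity in $A$ is clear from \eqref{eq:q}.
\end{proof}

\subsection{Long polymers}
\label{app:long}

We show that the convergence stated in Section \ref{sec:model} holds in total variation on every bounded window. This is not used in the other proofs.

Realize the weight $g$ at the left end of the window by running the stationary solution for a time $T$, and normalize it by $g(0)=1$. Let $g^T$ be the droplet solution started from the wall at the same earlier time, normalized in the same way. Integrating Lemma \ref{lem:crossing}(a) against the stationary initial condition gives
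\[
\big(1-Q_T(y,0)\big)\,g(y)\leq g^T(y)\leq g(y),
\]
where $Q_T$ is the function $Q$ for the duration $T$. So replacing $g$ by $g^T$ changes the thermal measure on the window by at most the thermal average of $Q_T(\cdot,0)$ at its left end.

We have shown that $\PP_1(\tau>T)\to0$, and the law of the positive continuous function $g$ does not depend on $T$. Hence $Q_T(\cdot,0)\to0$ in $L^1_{\rm loc}$, in probability. Since $Q_T\leq1$, the thermal average above tends to zero in mean, for both values of $\sigma$. When both ends are attached, the two errors add.

\section{Duality: details}
\label{app:duality}

We prove Theorem \ref{thm:duality} by letting the test functions evolve while the Brownian profile stays fixed. The difference of the two generators turns out to be a total derivative in $x$. This telescoping is in the spirit of the matrix product ansatz \cite{DEHP} and of the zero curvature form of the nonlinear Schr\"odinger equation.

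\subsection{A diffusion in the space variable}

Let $f_i,d_i,g_i$, $1\leq i\leq k$, be smooth functions on $[0,\infty)$ that decay, with their derivatives, faster than any exponential. Assume that
\begin{equation}\label{eq:bc}
f_i'(0)=Af_i(0),\qquad d_i(0)=0,\qquad g_i'(0)=-(1+A)g_i(0).
\end{equation}
For $\eta_0\in\RR$ define
\[
\eta(x)=\eta_0+h(x),\qquad I_i(x)=\int_0^xf_ie^\eta,\qquad J_j(x)=\int_0^xg_je^{-\eta},\qquad H_{ij}(x)=\int_0^xd_ie^\eta J_j .
\]
The process $\omega(x)=(\eta,I,J,H)(x)$ is Markov in $x$, with generator $\oL=\frac12(\oP^2-v^2)+\oa+\ob$, where
\[
\oP=\partial_\eta+v,\qquad
\oa=e^\eta\Big(\sum_if_i\,\partial_{I_i}+\sum_{i,j}d_iJ_j\,\partial_{H_{ij}}\Big),\qquad
\ob=e^{-\eta}\sum_jg_j\,\partial_{J_j}.
\]
We also set $\oz=\sum_{i,j}d_ig_j\,\partial_{H_{ij}}$. These operators depend on $x$ through $f,d,g$, and a prime denotes the derivative of this dependence.

Fix a smooth function $\Theta(I,J,H)$ with compact support in $(0,\infty)^{2k}\times\RR^{k\times k}$. Let $V_x(\omega)$ be the expectation of $\Theta(I,J,H)|_{x=\infty}$ given $\omega(x)=\omega$. For a polynomial $\oO$ in the above operators and their derivatives, put
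\[
\av{\oO}_x=\int_\RR d\eta_0\,e^{-n\eta_0}\,\EE\big[(\oO V_x)(\omega(x))\big],\qquad
\mathcal F(f,d,g)=\av{1}_x=\int_\RR d\eta_0\,e^{-n\eta_0}\,\EE\big[\Theta(I,J,H)|_{x=\infty}\big].
\]

These integrals converge absolutely. The terminal values of $I,J,H$ are polynomials in $e^{\pm\eta(x)}$, in $I(x),J(x),H(x)$, and in exponential functionals of the increments of $h$ after $x$. So $(\oO V_x)(\omega(x))$ is the conditional expectation of a finite sum of derivatives of $\Theta$, multiplied by powers of $e^{\eta_0}$ and by variables having all moments. On the support of $\Theta$, both $I_1(\infty)$ and $J_1(\infty)$ are bounded below, which forces
\begin{equation}\label{eq:support}
e^{|\eta_0|}\leq C_\Theta\int\big(|f_1|e^h+|g_1|e^{-h}\big).
\end{equation}
The right side has all moments. This bound justifies the exchanges of limits and integrals below.

Since $\partial_xV_x=-\oL V_x$, It\^o's formula gives
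\begin{equation}\label{eq:dx}
\frac d{dx}\av{\oO}_x=\av{\oO'+[\oL,\oO]}_x .
\end{equation}

\subsection{The Lax pair}

\begin{lemma}\label{lem:lax}
Under \eqref{eq:bc}, $\displaystyle\int\av{\oa''+\oa^2-\ob''-\ob^2}_x\,dx=\lambda\,\mathcal F(f,d,g)$.
\end{lemma}

\begin{proof}
The operator $\oz$ commutes with all the others, and
\[
\oP\oa=\oa(\oP+1),\qquad \oP\ob=\ob(\oP-1),\qquad [\oa,\oa']=[\ob,\ob']=0,\qquad [\ob,\oa']+[\ob',\oa]=\oz'.
\]
The first two relations also hold for $\oa'$ and $\ob'$. Write $\oO_1\circ\oO_2=\frac12(\oO_1\oO_2+\oO_2\oO_1)$. Let $\chi(s)=\frac{s^3}3-\frac s{12}$, so that $\chi(s+1)-\chi(s)=(s+\frac12)^2$ and $\lambda=\chi(u)-\chi(v)$. The relations give
\begin{align*}
[\oL,\oa'-\ob']&=\oP\circ(\oa'+\ob')+\oz',\\
[\oL,\oP\circ(\oa+\ob)]&=(\ob-\oa)\circ(\oa+\ob)+\oP\circ[\tfrac12\oP^2,\oa+\ob]=\ob^2-\oa^2+\oa(\oP+\tfrac12)^2-\ob(\oP-\tfrac12)^2,\\
[\oL,\chi(\oP)]&=-\oa(\oP+\tfrac12)^2+\ob(\oP-\tfrac12)^2 .
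\end{align*}
Therefore
\begin{equation}\label{eq:lax}
\oa''+\oa^2-\ob''-\ob^2=\oM'+[\oL,\oM],\qquad \oM=\oa'-\ob'-\oz-\oP\circ(\oa+\ob)-\chi(\oP).
\end{equation}
By \eqref{eq:dx}, the integral in the lemma equals $\av{\oM}_\infty-\av{\oM}_0$.

As $x\to\infty$ the test functions vanish, and so do the $\eta$ derivatives of $V_x$. Hence $\av{\oM}_\infty=-\chi(v)\mathcal F$.

At $x=0$ we have $\omega(0)=(\eta_0,0,0,0)$. Integration by parts in $\eta_0$ gives $\av{\oP\oO}_0=(n+v)\av{\oO}_0=u\av{\oO}_0$. Since $\oP\circ\oa=(\oP-\frac12)\oa$ and $\oP\circ\ob=(\oP+\frac12)\ob$,
\[
\av{\oM}_0=\av{\oa'-A\oa}_0-\av{\ob'+(1+A)\ob}_0-\av{\oz}_0-\chi(u)\mathcal F .
\]
The first three terms vanish by \eqref{eq:bc} and because $J(0)=0$.
\end{proof}

\subsection{Evolution of the test functions}

Now let $f_i(s)$ and $d_i(s)$ solve the SHE with walls $A$ and $\infty$ and a common noise. Let $g_j(r)$ solve it with wall $-1-A$ and a second noise. The two noises and $h$ are independent. The initial data are smooth, nonnegative, nonzero and compactly supported in $(0,\infty)$. Set $\Psi(s,r)=\EE\,\mathcal F(f(s),d(s),g(r))$. We claim that
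\begin{equation}\label{eq:Psi}
\Psi(t,0)=e^{\lambda t}\,\Psi(0,t).
\end{equation}

Let $T^A_\epsilon$ be the heat semigroup with wall $A$. Define $\Psi_\epsilon$ like $\Psi$, but with
\[
f^\epsilon=T^A_\epsilon f,\qquad d^\epsilon=T_\epsilon^\infty d,\qquad g^\epsilon=T_\epsilon^{-1-A}g .
\]
These functions satisfy \eqref{eq:bc}, and they have the required decay by \eqref{eq:moments}. For fixed $\eta$ and $g$, the terminal values of $I$ and $H$ are linear in $(f^\epsilon,d^\epsilon)$. They are semimartingales in $s$, with
\begin{align*}
dI_i&=\Big(\int(f_i^\epsilon)''e^\eta\Big)ds+\sqrt2\int f_i\;T^A_\epsilon(e^\eta)\;\xi(dx\,ds),\\
dH_{ij}&=\Big(\int(d_i^\epsilon)''e^\eta J_j\Big)ds+\sqrt2\int d_i\;T^\infty_\epsilon(e^\eta J_j)\;\xi(dx\,ds).
\end{align*}
Apply It\^o's formula to $\Theta$. The drift terms contribute $\EE\int\av{\oa''}_xdx$ to $\partial_s\Psi_\epsilon$. The second order term is the average of
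\[
\int dx\,\Big(\sum_i\alpha_i(x)\,\partial_{I_i}+\sum_{i,j}\beta_{ij}(x)\,\partial_{H_{ij}}\Big)^2\Theta,
\qquad \alpha_i=f_i\,T^A_\epsilon(e^\eta),\quad\beta_{ij}=d_i\,T^\infty_\epsilon(e^\eta J_j).
\]
The quantity $\EE\int\av{\oa^2}_xdx$ is the same average with $\alpha_i=f_i^\epsilon e^\eta$ and $\beta_{ij}=d_i^\epsilon e^\eta J_j$.

As $\epsilon\to0$, both choices converge at every $x>0$ to $f_ie^\eta$ and $d_ie^\eta J_j$, by continuity. By \eqref{eq:moments} and \eqref{eq:support}, their moments on the support of $\Theta$ decay faster than any exponential in $x$, uniformly in $\epsilon\leq1$ and $s,r\leq t$. Hence
\[
\partial_s\Psi_\epsilon=\EE\int\av{\oa''+\oa^2}_xdx+o(1),
\]
where the error is uniformly bounded and tends to zero for each $(s,r)$.

For fixed $\eta,f,d$, the terminal values of $J$ and $H$ are linear in $g^\epsilon$, with $H_{ij}=\int dx\,g^\epsilon_j(x)e^{-\eta(x)}\int_x^\infty d^\epsilon_ie^\eta$. The same argument gives
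\[
\partial_r\Psi_\epsilon=\EE\int\av{\ob''+\ob^2}_xdx+o(1).
\]
Both partial derivatives are continuous in $(s,r)$. By Lemma \ref{lem:lax}, the derivative of $e^{-\lambda s}\Psi_\epsilon(s,t-s)$ tends to zero boundedly. Integrating over $s\in[0,t]$ and letting $\epsilon\to0$ proves \eqref{eq:Psi}.

\subsection{End of the proof}

From now on $f_i,d_i,g_j$ denote the initial data. Transpose the Green's functions, which does not change their law. Then $\Psi(t,0)$ and $\Psi(0,t)$ both take the form
\[
\int_\RR d\eta_0\,e^{-n\eta_0}\,\EE\,\Theta\Big(e^{\eta_0}\!\int f_iU,\ \ e^{-\eta_0}\!\int g_j\tilde U,\ \ \iint d_i(x)g_j(y)\,U(x)\tilde U(y)\,\mathcal Q(x,y)\,dx\,dy\Big).
\]
Here $(U,\tilde U,\mathcal Q)=(Z(\cdot,t),e^{-h},Q)$ for $\Psi(t,0)$, and $(U,\tilde U,\mathcal Q)=(e^h,\tilde Z(\cdot,t),\tilde Q)$ for $\Psi(0,t)$.

Choose for $\Theta$ a function of $I_1$ times a function of the variables $I_i/I_1$, $I_1J_j$ and $H_{ij}$, which do not depend on $\eta_0$. The integral over $\eta_0$ then produces a constant multiple of $\zeta^n$, where $\zeta=\int f_1U$. Thus \eqref{eq:Psi} compares the two laws of $(U/\zeta,\zeta\tilde U,\mathcal Q)$ weighted by $\zeta^n$, and says that their marginals agree up to the factor $e^{\lambda t}$.

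The second weighted law has finite mass, because $\int f_1e^h$ has all positive and negative moments. Integrals against test functions determine continuous functions, so the two weighted laws agree up to the same factor. Finally, $U(0)/\zeta$ is a function of the triple. We may therefore replace $\zeta$ by $U(0)$, both in the weight and in the normalization. This gives \eqref{eq:duality}.\qed

\section{Critical exponents: details}
\label{app:critical}

\subsection{Two lemmas}

Let $\kappa=1+\sigma$. The variable $X$ of \eqref{eq:XY} has density proportional to $e^{S}$, where $S=h+\sigma h_1$ has the law of $\sqrt\kappa\,\BB(x)-\kappa wx$. Let $\mathcal G_\ell$ be the $\sigma$-field generated by $h$ and $h_1$ on $[0,\ell]$.

\begin{lemma}\label{lem:brownian}
Let $w,\ell>0$.

(a) The $L^2$ norm of $\PP(X\leq\ell\,|\,\mathcal G_\ell)$ is at most $6w\sqrt\ell+4w^2\ell$.

(b) If $w\leq1$ and $\frac1{3600}\leq\ell\leq w^{-2}$, then $\PP(X\leq\ell)\geq c\,w\sqrt\ell$.

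(c) $\PP(X>\ell)\leq Ce^{-\alpha w\ell/4}$, where $\alpha=\min(w,1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:dufresne} and the Markov property, the thermal probability of $X\leq\ell$ is $\gamma D/(1+\gamma D)$. Here $\gamma=\gamma_{2w}$ is independent of $\mathcal G_\ell$, and
\[
D=\frac\kappa2\int_0^\ell e^{S(y)-S(\ell)}dy\overset{(d)}=\frac\kappa2\int_0^\ell e^{\sqrt\kappa\,\BB(y)+\kappa wy}dy .
\]

(a) By Jensen's inequality,
\[
\EE\Big[\frac1{1+\gamma D}\,\Big|\,\mathcal G_\ell\Big]=\int_0^\infty e^{-s}(1+sD)^{-2w}ds\geq(1+D)^{-2w}\geq1-2w\log(1+D).
\]
In the second representation of $D$ we have $\log(1+D)\leq\log(1+\ell)+\sqrt2\max_{[0,\ell]}\BB+2w\ell$. The $L^2$ norm of the right side is at most $3\sqrt\ell+2w\ell$.

(b) The event $\min_{[\ell/2,\ell]}\BB\geq K\sqrt\ell$ has a positive probability that does not depend on $\ell$. If $K$ is a large absolute constant, then $D\geq\frac\ell4e^{K\sqrt\ell}\geq e^{\sqrt\ell}$ on this event. Moreover
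\[
\PP\big(\gamma\geq e^{-\sqrt\ell}\big)\geq\frac{e^{-1}}{\Gamma(2w)}\int_{e^{-\sqrt\ell}}^1s^{2w-1}ds\geq e^{-3}w\sqrt\ell .
\]
When both events occur, $\gamma D/(1+\gamma D)\geq\frac12$.

(c) The thermal probability $\int_\ell^\infty e^S/\int e^S$ is at most its power $\alpha/2$. By the Cauchy--Schwarz inequality,
\[
\PP(X>\ell)^2\leq\EE[e^{\alpha S(\ell)}]\;\EE[\gamma^{-\alpha}]\;\EE[\gamma^\alpha]\leq e^{-\alpha w\ell/2}\,\frac{\Gamma(2w-\alpha)\Gamma(2w+\alpha)}{\Gamma(2w)^2}.
\]
The last ratio is bounded on $w>0$.
\end{proof}

\begin{lemma}\label{lem:fractional}
Let $0<\theta\leq1$, $t\geq1$ and $A'\geq-\frac12$. Then $\Xi=\int G_{A'}(0,y)e^{3\theta y}dy$ satisfies
\[
\EE[\Xi^\theta]\leq C\exp\big(13\theta^3t-\theta t/12\big).
\]
\end{lemma}

\begin{proof}
Lowering the wall parameter increases $\Xi$, so we may replace $A'$ by $A''=-3\theta-\frac12$. Let
\[
\Xi_1(z)=\int Z_{A''}(z,t-1|y,0)\,e^{3\theta y}dy .
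\]
The heat kernel at time one from $z$ to $0$ is at most $Ce^{-4z}\leq Ce^{-4\theta z}$, uniformly in $\theta\leq1$. Jensen's inequality for the noise in $[t-1,t]$ thus gives $\EE[\Xi^\theta]\leq C\,\EE\big(\int e^{-4\theta z}\Xi_1(z)dz\big)^\theta$.

For any measure $\mu$ we have $(\int d\mu)^2\leq\int e^{\BB}d\mu\int e^{-\BB}d\mu$. By the Cauchy--Schwarz inequality and the symmetry of $\BB$, it follows that $(\int d\mu)^\theta\leq\EE(\int e^\BB d\mu)^\theta$. After transposing the Green's function, we obtain
\[
\EE[\Xi^\theta]\leq C\,\EE\Big(\int e^{3\theta y}Z(y,t-1)\,dy\Big)^\theta,
\]
where $Z$ is the solution of Section \ref{sec:duality} with $(u,v)=(-3\theta,-4\theta)$. For these parameters $n=\theta$ and $\lambda=\frac{37}3\theta^3-\frac\theta{12}$. By \eqref{eq:eigen} and \eqref{eq:dufresne}, the last expectation equals
\[
e^{\lambda(t-1)}\,\EE\Big(\int e^{\BB(y)-\theta y}dy\Big)^\theta=e^{\lambda(t-1)}\,\frac{2^\theta\,\Gamma(\theta)}{\Gamma(2\theta)}\leq Ce^{\lambda t}.\qedhere
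\]
\end{proof}

The two upper bounds rest on the same observation. Suppose that $n=-\theta\in[-1,0)$ in \eqref{eq:Pi}. A probability is at most its power $\theta$, and the weight $R$ then cancels the denominator of $\tilde Q$. With $A'=-1-A$ in the definition of $\Xi$, we get
\begin{equation}\label{eq:cancel}
R\,\big(1-\tilde Q(x,0)\big)\leq e^{\lambda t}\,\Xi^\theta\sup_{y\geq x}e^{-\theta h(y)-3\theta^2y},\qquad
R\,\tilde Q(x,0)\leq e^{\lambda t}\,\Xi^\theta\sup_{y\leq x}e^{-\theta h(y)} .
\end{equation}
The variable $\Xi$ is independent of $h$ and $h_1$. We write $M(\ell)=\max_{[0,\ell]}(-\BB)$, and recall that $\EE\,e^{2\theta M(\ell)}\leq2e^{2\theta^2\ell}$.

\subsection{Upper bound on the contact probability}

Let $1\leq t\leq w^{-3}$ and $\theta=t^{-1/3}\in[w,1]$. By Lemma \ref{lem:crossing}(b), contacts become more likely if we keep the end weights and make the wall more attractive. Take $(u,v)=(-w-\theta,-w)$. Then $n=-\theta$, $\lambda\leq\theta/12$, and $-1-A>-\frac12$. By \eqref{eq:Pi}, \eqref{eq:cancel} and Lemma \ref{lem:fractional},
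\[
\PP_\sigma(\tau\leq t)\leq C\,\EE\sup_{y\geq X}e^{-\theta\BB(y)-2\theta^2y}
\leq C\sum_{k\geq1}e^{-2(k-1)}\,\EE\big[\mathbf 1_{X\leq\ell_k}\,e^{\theta M(\ell_k)}\big],\qquad\ell_k=\frac k{\theta^2}.
\]
Condition on $\mathcal G_{\ell_k}$, and use the Cauchy--Schwarz inequality with Lemma \ref{lem:brownian}(a). The last expectation is at most $Ck\,e^k\,w/\theta$. The sum is thus at most $Cw/\theta$, which is the upper bound in \eqref{eq:onethird}.

\subsection{Exponential cutoff}

We may assume $t\geq1$. Let $\theta=w/40$ and $w'=w-\theta\geq w/2$. By Lemma \ref{lem:crossing}(b), avoiding the wall becomes more likely if we keep the wall and replace $w$ by $w'$ in the end weights. Then $(u,v)=(-w,-w')$, $n=-\theta$, and $\lambda\leq-\theta w^2/4+\theta/12$. By \eqref{eq:Pi}, \eqref{eq:cancel} and Lemma \ref{lem:fractional},
\[
\PP_\sigma(\tau>t)\leq Ce^{-w^3t/200}\;\EE\,e^{\theta M(X)+\theta wX},
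\]
where $X$ now has parameter $w'$. Split according to $(k-1)w^{-2}<X\leq kw^{-2}$. The Cauchy--Schwarz inequality and Lemma \ref{lem:brownian}(c) bound the expectation by
\[
C\sum_{k\geq1}\exp\Big(-\frac k{32}+\frac k{1600}+\frac k{40}\Big)<\infty .
\]
This proves \eqref{eq:cutoff}.

\subsection{Lower bound on the contact probability}

Let $1\leq t\leq w^{-3}$ and $\ell=t^{2/3}/3600$. Given $h$, the variables $X$ and $Y_t$ are independent. Adding a nondecreasing function to $h$ moves $X$ to the right and $Y_t$ to the left, by \eqref{eq:XY}. So $\PP(X\leq\ell\,|\,h)$ and $\PP(Y_t>\ell\,|\,h)$ are both nonincreasing in the increments of $h$. Apply Harris's inequality to the increments on a finite grid, and refine the grid. With Theorem \ref{thm:exact}(i) and Lemma \ref{lem:brownian}(b), this gives
\[
\PP_\sigma(\tau\leq t)\geq\PP(X\leq\ell<Y_t)\geq\PP(X\leq\ell)\,\PP(Y_t>\ell)\geq c\,w\,t^{1/3}\,\PP(Y_t>\ell).
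\]
It remains to show that $\PP(Y_t\leq\ell)\leq\frac12$. For this we use the duality a second time.

By \eqref{eq:moved}, $\PP(Y_t\leq\ell)=\EE\,Q(\ell,0)$ with $u=v=-w$. By Lemma \ref{lem:crossing}(b), this does not decrease if we take instead $u=v=W:=2t^{-1/3}$. For these values, \eqref{eq:moved} gives $\EE\,Q(\ell,0)=\EE\,\tilde Q(\ell,0)$. The dual wall is now $-W-\frac12$ and the dual initial weight is $e^{-\BB(y)-Wy}$. Hence $\tilde Q(\ell,0)=\pi_0([0,\ell])$, where $\pi_0$ is the measure in \eqref{eq:product} for the pinned polymer with parameter $W$.

By \eqref{eq:product}, $\pi_0([0,\ell])\leq\langle\mathbf 1_{x(0)\leq\ell}\rangle+q$. We bound the mean of the first term by Lemma \ref{lem:brownian}(a). We bound the mean of the second by Markov's inequality and the exact formula \eqref{eq:mean}. Since $|\psi''(z)|\leq2z^{-3}+z^{-2}$,
\[
\PP(Y_t\leq\ell)\leq6W\sqrt\ell+4W^2\ell+\frac{|\psi''(2W)|}t\leq\frac15+\frac1{225}+\frac1{32}+\frac1{16}<\frac12 .
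\]
This completes the proof of \eqref{eq:onethird}.

\subsection{Number of loops}

The function $m$ is nonincreasing. By \eqref{eq:campbell}, for every $K>1$,
\[
\frac{\PP_1(\tau\leq Kt)-\PP_1(\tau\leq t)}{Kt}\leq m(t)\leq\frac{\PP_1(\tau\leq t)}t .
\]
Choose $K$ so that $cK^{1/3}\geq2C$, with the constants of \eqref{eq:onethird}. Then \eqref{eq:loops} follows for $1\leq t\leq w^{-3}/K$. Theorem \ref{thm:critical} is proved.\qed

\end{document}
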